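# A Sharp Noise Threshold for Local Tracking by Force-Limited Manipulation Teams without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a large team of robots carrying a fully actuated payload along a periodic, strictly feasible trajectory. Each robot has box limits on its wrench and sees the tracking error through its own sensor, with independent white Gaussian noise of level $\sigma$. The robots exchange no messages. We show that a critical level $\sigma_*$, independent of the team size $N$, decides whether the payload can replace a network that averages the sensors.

For $\sigma<\sigma_*$, we give an explicit adaptive law that tolerates small errors in the initial state and in a linearly parameterized payload model. With high probability, the error is a decaying transient plus $O(\sqrt{\log N/N})$ over any polynomial horizon, and it stays small for a time exponential in $N$. For $\sigma>\sigma_*$, every strategy fails, even with a known payload: some vanishingly small initial error reaches a fixed size within time $O(\log N)$, with high probability.

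The level $\sigma_*$ is the value of a deterministic steering problem. We compute it in closed form for pose-sensed payloads whose modes are decoupled, undamped, and unstable or neutral. If robots pool their sensors in disjoint groups, the critical group size is $(\sigma/\sigma_*)^2$, however large the team. The case $\sigma=\sigma_*$ is left open.

## I. Introduction

Large robot teams are attractive because their members can be weak and cheap. A payload adds up the forces of the robots that hold it, so many weak robots can act as a strong one. We would like to know whether many poorly informed robots can likewise act as a well-informed one.

Culbertson, Slotine, and Schwager [1] showed that a team can track a trajectory with an unknown rigid payload, given unlimited wrenches and an exact common measurement. That measurement is to be broadcast, or averaged over a network. They compared the payload to the shared medium in quorum sensing, which protects a population from noise. Both this connection and the effect of actuator limits were left as open directions.

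The two questions are linked. If every robot runs the same linear law, the total wrench is that law applied to the averaged measurement, and no network is needed. A force-limited robot cannot do this, because its own noise saturates its actuators. It could, however, use a nonlinear law, or signal to its teammates by moving the payload. Any impossibility result has to cover all such strategies.

In this work, we settle the question for local tracking, except at one boundary value. We assume full actuation, a periodic and strictly feasible reference, box limits, and white Gaussian sensor noise. Let $\rho_j$ be the fraction of the range of actuator channel $j$ that carries the load, and let $I$ be the Gaussian isoperimetric function. To first order, the corrective force available to a large team on that channel is at most

$$\frac{I(\rho_j)}{\sigma}\,\big(\text{energy of the error signal seen so far}\big)^{1/2}.$$

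We define $\sigma_*$ as the supremum of the noise levels at which this budget can bring the linearized payload to rest.

Below $\sigma_*$, a voting rule with parameter adaptation tracks for a time exponential in $N$, provided the initial and parameter errors are small (Theorem 1). Above $\sigma_*$, every strategy can lose the reference in logarithmic time (Theorem 2). When the load can be shared among channels in only one way, $\sigma_*$ is finite exactly when the motion is exponentially unstable (Theorem 3). Theorem 4 gives a closed form for decoupled modes. For a single tipping mode $\ddot p=a^2p+bw$ with a position sensor, it reads

$$\sigma_*=\frac{5^{5/4}}{4\sqrt2}\,\frac{b\,I(\rho)}{a^{5/2}}.\tag{1}$$

## II. Prior Work

Our starting point [1] extends the Slotine–Li controller [2] to teams with unknown inertia and grasp geometry. Wang and Schwager [3] coordinate forces through the payload's motion. Yan, Stouraitis, and Vijayakumar [4] treat heterogeneous actuator limits using some communication. Quorum sensing and its protection against noise are analyzed in [5], [6]. These works study particular control laws, and do not bound what all laws can achieve.

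Closest in spirit are the thresholds for stabilization under limits on data rate [7], [8], channel reliability [9], and signal-to-noise ratio [10]. There, one controller is short of information. In our setting the team's total information grows without bound, but it is divided among robots that each have bounded influence. The information pattern is nonclassical in the sense of Witsenhausen [11]. We know of no earlier sharp stabilization threshold for this setting.

Several of our ingredients are known. Averaging noisy threshold decisions is familiar from dither [12], threshold arrays [13], and distributed estimation [14], [15]. Lemma 1 is the standard extremal property of Gaussian half-spaces, related to isoperimetry [16]. Lemma 2 adapts the entropy method for propagation of chaos [17], [18]. Periodic feedback in decentralized control goes back to [19], and leakage in adaptation laws to [20]. What is new here is the steering criterion, the proof that it is both necessary and sufficient, and its evaluation.

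## III. Problem Statement

A rigid payload with pose $\mathbf q$ is held at $J$ sites, with $N$ robots at each site. There are $m$ actuation channels, each belonging to one site. For every channel $j$ of its site, robot $i$ chooses $u_{ij}(t)\in[0,1]$ and applies the world-frame wrench $(\boldsymbol\tau_j^0+u_{ij}\boldsymbol\tau_j^1)/N$. This scaling fixes the strength of the team relative to the payload. We write $\bar u_j$ for the average of $u_{ij}$ over the site.

The reference $\mathbf q_d(t)$ is smooth and periodic, and may be constant. Let $p\in\mathbb R^d$ be local coordinates for the pose error, and let $x=(p,\dot p)$. Robot $i$ observes

$$dy_i=Sx\,dt+\sigma\,dW_i,\tag{2}$$

where the $W_i$ are independent standard Brownian motions. The matrix $S$ measures at least the pose, meaning that $Sx=0$ implies $p=0$.

A *strategy* specifies each $u_{ij}(t)$ as a measurable function of $t$, the past of $y_i$, and a private random seed. The seeds are independent of each other and of the noise. The functions may depend on $i$, $N$, $\sigma$, the reference, and a nominal payload model. They may not depend on $x(0)$, or on the deviation $\theta$ of the true parameters from their nominal values.

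**Problem 1.** Find the noise levels at which a team can track the reference from all sufficiently small $x(0)$ and $\theta$, with a residual error that vanishes as $N$ grows.

## IV. Preliminaries

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and set

$$I(\rho)=\varphi(\Phi^{-1}(\rho)),\qquad I(0)=I(1)=0.$$

Since $I'=-\Phi^{-1}$, the function $I$ is concave and symmetric about $1/2$, and $I(\rho)/\rho\to\infty$ as $\rho\downarrow0$. Also $I\le1$.

The *discrepancy* of $N$ independent standard normal samples is the supremum, over half-lines, of the absolute difference between their empirical measure and the normal measure. Let $D$ be such a discrepancy, or the centered average of $N$ independent variables in $[0,1]$. The Dvoretzky–Kiefer–Wolfowitz–Massart inequality [21] and Hoeffding's inequality, respectively, give $\mathbb P(|D|>\lambda)\le2e^{-2N\lambda^2}$. Integrating,

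$$\mathbb E\,e^{ND^2}\le3.\tag{3}$$

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product in time. The letter $c$ denotes positive constants that may change from line to line. They may depend on the model and the noise level, but never on $N$, on time, or on the strategy being analyzed.

## V. Equations of Motion for a Large Team

### A. Error Dynamics

With the inertia, Coriolis, and grasp matrices of [1], the payload obeys

$$\mathbf H\ddot{\mathbf q}+\mathbf C\dot{\mathbf q}+\mathbf g=\sum_{j=1}^m\mathbf M(\mathbf q,\mathbf r_j)(\boldsymbol\tau_j^0+\bar u_j\boldsymbol\tau_j^1),\tag{4}$$

where $\mathbf r_j$ is the site of channel $j$. In error coordinates, this takes the form

$$\dot x=F(t,x,\theta,\bar u):=\big(\dot p,\ f(t,x,\theta)+B(t,x,\theta)\bar u\big).\tag{5}$$

A *load split* is a measurable $\rho(t)\in[0,1]^m$ with $F(t,0,0,\rho(t))=0$ almost everywhere. We define

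$$A_\rho(t)=\partial_xF(t,0,0,\rho(t)),\qquad G(t)=\begin{bmatrix}0\\B(t,0,0)\end{bmatrix}.$$

Our results hold for any system (5) with the following properties.

- **(A1)** The functions $f$ and $B$ are $C^2$ and have a common period in $t$.
- **(A2)** The matrix $B(t,0,0)$ has rank $d$ for all $t$. There is a continuous load split $\rho^\circ$ with the same period and with values in $(0,1)^m$.
- **(A3)** Let $T$ be a multiple of the period, and let $\rho$ be a $T$-periodic load split. Then there are a bounded $T$-periodic regressor $Y(t)$ and a vector $o(\theta)=O(|\theta|)$ such that $F(t,0,\theta,\rho+Yo(\theta))=0$ for small $\theta$. The columns of $GY$ are linearly independent in $L^2[0,T]$.

We assume (A1) and (A2) throughout. Only Theorem 1 uses (A3), and for a known payload $Y$ can be empty. The Appendix verifies (A3) for a rigid body with uncertain inertia and grasp points, when the channels include three independent forces and three independent torques.

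Theorems 1 and 2 concern the motion only until it leaves a small ball. We may therefore modify $f$ and $B$ away from $(x,\theta)=0$ so that they and their first two derivatives are bounded.

Every strategy then defines a closed loop, uniquely in law. Indeed, the sensor paths and seeds determine $x$ through (5), and $x$ is bounded on bounded time intervals. Girsanov's theorem supplies the drift in (2).

### B. The Mean Response and Its Properties

Fix a strategy. For a deterministic signal $h$, let $\mu_j(t,h)$ be the expectation of $\bar u_j(t)$ when the robots observe $dy_i=h\,dt+\sigma\,dW_i$.

**Lemma 1.** *Let $\lambda=\|h'-h\|_{[0,t]}/\sigma$. For every strategy,*

$$|\mu_j(t,h')-\mu_j(t,h)|\le\min\{\lambda,\ I(\mu_j(t,h))\lambda+\lambda^2\}.$$

*Proof.* Pick a robot uniformly at the site of channel $j$. Let $Q\in[0,1]$ be its input under $h$, and let $W$ be its noise. Write $h'=h+\sigma\lambda e$ with $\|e\|=1$, and put $Z=\int e^TdW$, which is standard normal. By the Cameron–Martin formula,

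$$\mu_j(t,h+\sigma\lambda e)=\mathbb E\big[Qe^{\lambda Z-\lambda^2/2}\big].$$

The first two derivatives in $\lambda$ are bounded by $\mathbb E|Z|\le1$ and $\mathbb E|Z^2-1|\le2$. The first derivative at zero is $\mathbb E[QZ]$.

Let $\rho=\mathbb EQ$. If $\rho\in\{0,1\}$, then $\mathbb E[QZ]=0$. Otherwise, choose $s$ with $\mathbb P(Z>s)=\rho$. Since $(Q-\mathbf 1_{Z>s})(Z-s)\le0$, we have $\mathbb E[QZ]\le\varphi(s)=I(\rho)$. The same argument applies to $-Z$, and Taylor's theorem completes the proof. ∎

For $\theta=0$, define the *mean trajectory* by

$$\dot{\bar x}=F\big(t,\bar x,0,\mu(t,S\bar x)\big),\qquad\bar x(0)=x(0).$$

By Lemma 1, $\mu(t,\cdot)$ is Lipschitz, so Picard iteration gives a unique solution. The next lemma, proved in the Appendix, shows that no signaling scheme can move the team far from this trajectory quickly.

**Lemma 2.** *Let $\theta=0$. There is $\Lambda>0$ such that, for every $N$, strategy, initial error, and $t\ge0$,*

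$$\mathbb E\sup_{s\le t}|x(s)-\bar x(s)|^2\le e^{\Lambda t}/N.$$

### C. The Critical Noise Level

Lemma 1 suggests the following deterministic problem.

**Definition 1.** A *motion* is a triple $(z,\rho,w)$, with $\rho$ a load split, that satisfies $\dot z=A_\rho z+Gw$. It is *admissible at level $\sigma$* if, for all $j$ and almost all $t$,

$$|w_j(t)|\le\frac{I(\rho_j(t))}{\sigma}\,r(t),\qquad r(t)^2=\int_0^t|Sz|^2\,ds.\tag{6}$$

The *critical noise level* $\sigma_*$ is the supremum of the levels at which every $z(0)$ can be steered to rest, $z=0$, in finite time by an admissible motion.

A motion admissible at one level is admissible at every smaller level. Also, $z(0)\ne0$ implies $r(t)>0$ for all $t>0$, because the pose is measured. We will need two elementary facts, also proved in the Appendix.

**Lemma 3.**

*(i) Given $c_0,\eta>0$, there is $K$ with the following property. If $z=(p,\dot p)$ satisfies $|\ddot p|\le c_0(|z|+R)$ on a unit interval, for a constant $R\ge0$, then $\max|z|\le K\|Sz\|+\eta R$ on that interval.*

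*(ii) There is $\kappa>0$ such that, on any unit interval and with the split $\rho^\circ$, any $z_0$ can be steered to any $z_1$ using $|w_j|\le I(\rho_j^\circ)(|z_0|+|z_1|)/\kappa$.*

In particular, an admissible motion can be continued admissibly to rest as soon as $\sigma|z(t)|\le\kappa r(t)$.

## VI. Decentralized Adaptive Tracking below the Threshold

Fix $\sigma<\sigma_*$. Definition 1 supplies a different open-loop motion for each initial state, but no robot knows that state. We first combine finitely many of these motions into one feedback law.

### A. From Motions to Feedback

Given $\xi\ne0$, take an admissible motion $(z,\rho,w)$ from $\xi$ to rest. Prolong it by $(0,\rho^\circ,0)$ until its duration is a multiple of the period. We call this a *stage*, and associate with it the causal linear operator

$$(\mathcal Kh)(t)=w(t)\,\frac{\langle Sz,h\rangle_{[0,t]}}{r(t)^2}.$$

By (6), $|(\mathcal Kh)(t)|\le c\|h\|_{[0,t]}$. Hence the linear equation

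$$\dot x=A_\rho x+G\,\mathcal K(Sx)\tag{7}$$

has a unique solution from each initial state. Since $z$ solves (7), the transition matrix of the stage annihilates $\xi$.

Now run stages one after another, restarting all integrals at the start of each. While the product of the transition matrices is nonzero, choose the next $\xi$ in its range. Each stage lowers the rank of the product, so the product vanishes after at most $2d$ stages.

We call this sequence a *cycle*, denote its length by $T$, and repeat it periodically. For the rest of this section, $z,\rho,w,r$, and $\mathcal K$ refer to the stage in progress.

### B. Proposed Control and Adaptation Laws

During a stage that began at $t_0$, robot $i$ computes the scalar matched filter

$$Z_i(t)=\frac1{\sigma r(t)}\int_{t_0}^t(Sz)^Tdy_i.$$

Let $\alpha_j=\sigma w_j/(I(\rho_j)r)$, with $\alpha_j=0$ if the denominator vanishes. Admissibility gives $|\alpha_j|\le1$. The robot's *vote* is

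$$v_{ij}=(1-|\alpha_j|)\rho_j+|\alpha_j|\,\mathbf 1\big\{\operatorname{sgn}(\alpha_j)Z_i+\Phi^{-1}(\rho_j)>0\big\}\in[0,1].\tag{8}$$

We reserve a fraction $\eta>0$ of each actuator for adaptation. Put $\rho^\eta=(1-\eta)\rho+\eta\rho^\circ$, which is a load split, and let $Y$ be its regressor from (A3). Rescale $Y$ and $o$ so that row $Y_j$ has $\ell_1$ norm at most $\eta\min\{\rho_j^\circ,1-\rho_j^\circ\}$.

During cycle $n$, robot $i$ stores a vector $\pi_i^n$ and applies

$$u_{ij}=(1-\eta)v_{ij}+\eta\rho_j^\circ+Y_j\operatorname{sgn}(\pi_i^n),\tag{9}$$

where the sign acts componentwise. By construction, $u_{ij}\in[0,1]$.

To choose $\eta$ and the adaptation law, let $\psi=2\Phi-1$. For a constant vector $\tilde\pi$, consider the linear model

$$\dot x=A_{\rho^\eta}x+G\big[(1-\eta)\mathcal K(Sx)+\psi'(0)Y\tilde\pi\big]\tag{10}$$

on $[0,T]$. Write its solution as $X_1(t)x(0)+X_2(t)\tilde\pi$. The matrix $X_1(T)$ is continuous in $\eta$ and vanishes at $\eta=0$. Fix $\eta\in(0,1)$ so that its operator norm is at most $1/4$.

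The map $(x(0),\tilde\pi)\mapsto Sx\in L^2[0,T]$ is injective. Indeed, $Sx\equiv0$ forces $x\equiv0$, and then $GY\tilde\pi\equiv0$, so $\tilde\pi=0$. A dual basis therefore gives a matrix function $\Gamma$ with

$$\int_0^T\Gamma SX_1\,dt=0,\qquad\int_0^T\Gamma SX_2\,dt=\mathrm{Id}.\tag{11}$$

Extend $\Gamma$ periodically, denote its rows by $\Gamma_l$, and set $\nu_l=\sigma\|\Gamma_l\|_{[0,T]}$. Each robot draws a standard normal vector $\pi_i^0$ and updates it by

$$\pi_{il}^{n+1}=\sqrt{1-\gamma_n^2\nu_l^2}\;\pi_{il}^n-\gamma_n\int_{nT}^{(n+1)T}\Gamma_l\,dy_i,\qquad\gamma_n=\frac4{n+n_0}.\tag{12}$$

We take $n_0$ large, so that in particular $\gamma_0\le1$ and $\gamma_0\nu_l\le1$. The leakage in (12) removes exactly as much variance as the sensor adds. None of these laws depends on $N$ or on the robot's index within its site.

### C. Tracking Guarantee

**Theorem 1.** *Assume (A1)–(A3) and $\sigma<\sigma_*$. For sufficiently large $n_0$, there are $c,\delta>0$ with the following property. Let $|x(0)|+|\theta|\le\delta$, $0<\lambda\le\delta$, $t_1\ge0$, and $N\ge1$. Under (8), (9), and (12), with probability at least $1-c(1+t_1)e^{-N\lambda^2/c}$,*

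$$|x(t)|\le c\,\frac{|x(0)|+|\theta|}{1+t}+\lambda\qquad\text{for all }t\le t_1.$$

Thus $\lambda$ can be of order $\sqrt{\log N/N}$ when $t_1$ is polynomial in $N$. For fixed $\lambda$, the horizon can be exponential in $N$.

*Proof.* **Step 1: separating the noise.** By (2), $Z_i(t)$ is the sum of the common term

$$\zeta(t)=\frac{\langle Sz,Sx\rangle_{[t_0,t]}}{\sigma r(t)},\qquad|\zeta(t)|\le\frac{\|Sx\|_{[t_0,t]}}{\sigma},$$

and a standard normal variable that depends only on $W_i$.

Likewise, $\pi_i^n$ is the sum of a common vector $\bar\pi_n$ and a noise vector that depends only on $W_i$ and $\pi_i^0$. Here $\bar\pi_0=0$, and $\bar\pi_n$ obeys (12) with $Sx\,dt$ in place of $dy_i$. By induction, each coordinate of the noise vector is standard normal.

At each site, take the discrepancy of the noise in $Z_i(t)$, averaged in time over cycle $n$. Take also the discrepancy of each noise coordinate of $\pi_i^n$. Let $D_n$ be the arithmetic mean of these finitely many numbers. By (3) and Jensen's inequality,

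$$\mathbb P(D_n>D)\le3e^{-ND^2}.\tag{13}$$

A discrepancy controls all thresholds at once. It therefore applies even though $\zeta$ and $\bar\pi_n$ depend on the noise. Up to such an error, the average vote is

$$(1-|\alpha_j|)\rho_j+|\alpha_j|\Phi\big(\Phi^{-1}(\rho_j)+\operatorname{sgn}(\alpha_j)\zeta\big).$$

Its linear term in $\zeta$ is $\alpha_jI(\rho_j)\zeta=\mathcal K(Sx)_j$. Consequently, on cycle $n$,

$$\bar u=\rho^\eta+(1-\eta)\mathcal K(Sx)+Y\psi(\bar\pi_n)+O(\min\{|\zeta|,\zeta^2\})+e,\qquad\int|e|\,dt\le cD_n,\tag{14}$$

where $\psi$ acts componentwise. The next two steps are deterministic.

**Step 2: one cycle.** Let $\pi_*=\psi^{-1}(o(\theta))=O(|\theta|)$, and define

$$\tilde\pi_n=\bar\pi_n-\pi_*,\qquad x_n=x(nT),\qquad E_n=|x_n|+|\tilde\pi_n|.$$

Suppose that $|\theta|+E_n\le\varepsilon\le1$ and $D_n\le1$. By (A3), $F(t,0,\theta,\rho^\eta+Y\psi(\pi_*))=0$. Hence (14) and Gronwall's inequality give

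$$|x(t)|\le c(E_n+D_n)\quad\text{on cycle }n.\tag{15}$$

Expand (5) about this zero of $F$. Then $x$ satisfies (10), with $\tilde\pi=\tilde\pi_n$, up to a remainder whose $L^1$ norm is at most

$$c(|\theta|+E_n+D_n)(E_n+D_n)+cD_n\le c(\varepsilon E_n+D_n).$$

Applying Gronwall's inequality again, and then (11) and (12), we obtain

$$\begin{aligned}|x_{n+1}|&\le\tfrac14|x_n|+K|\tilde\pi_n|+c_0(\varepsilon E_n+D_n),\\|\tilde\pi_{n+1}|&\le(1-\gamma_n)|\tilde\pi_n|+c_0\gamma_n(\varepsilon E_n+D_n)+c_0\gamma_n^2(|\tilde\pi_n|+|\theta|).\end{aligned}\tag{16}$$

The constants $K\ge1$ and $c_0$ do not depend on $\varepsilon$ or $n_0$.

**Step 3: induction over cycles.** Suppose $D_n\le D$ for all $n\le t_1/T$. Put $e_0=|x(0)|+|\theta|$ and $M_n=c_1(\gamma_ne_0+D)$. We claim that, for these $n$,

$$|\tilde\pi_n|\le M_n,\qquad|x_n|\le4KM_n.$$

Choose $\varepsilon$ small, then $n_0$ large, then $c_1$ large, so that the claim holds at $n=0$ and

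$$c_0(5K\varepsilon+\gamma_0+2/c_1)\le3/4.$$

For small $e_0$ and $D$ we have $|\theta|+5KM_0\le\varepsilon$ and $D\le1$. So Step 2 applies whenever the claim holds at $n$. Using $E_n\le5KM_n$, $D\le M_n/c_1$, and $\gamma_n|\theta|\le M_n/c_1$ in (16) gives

$$|x_{n+1}|\le3KM_n,\qquad|\tilde\pi_{n+1}|\le(1-\gamma_n/4)M_n.$$

On the other hand,

$$M_{n+1}\ge\frac{\gamma_{n+1}}{\gamma_n}M_n\ge(1-\gamma_n/4)M_n\ge\tfrac34M_n.$$

This proves the claim. By (15), $|x(t)|\le c_2\big(e_0/(1+t)+D\big)$ for $t\le t_1$. Take $D=\lambda/c_2$ and sum (13) over the cycles. ∎

The noise in each robot's vector $\pi_i^n$ has unit variance forever, so no individual estimate converges. Only the team's average learns the payload.

## VII. Loss of Tracking above the Threshold

### A. Failure of Every Strategy

We now show that no strategy, however nonlinear or heterogeneous, improves on $\sigma_*$. The idea is that the difference of two mean trajectories is nearly an admissible motion. If it ever stopped growing, we could steer to rest a state that cannot be so steered.

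**Theorem 2.** *Assume (A1), (A2), $\theta=0$, and $\sigma>\sigma_*$. There are $c,\chi,\varepsilon_0>0$ and $\xi\in\mathbb R^{2d}$ with the following property. For every $N$ and every strategy, at least one of the initial errors $x(0)=0$ and $x(0)=N^{-\chi}\xi$ gives*

$$\mathbb P\big(|x(t)|>\varepsilon_0\text{ for some }t\le c\log N\big)\ge1-c/\sqrt N.$$

*Proof.* Fix $\sigma'\in(\sigma_*,\sigma)$.

**Step 1: a ball of unrecoverable states.** Some nonzero state cannot be steered to rest at level $\sigma'$. Let it drift, with split $\rho^\circ$ and $w=0$, for a time $T_0\ge2$ that is a multiple of the period. Call the endpoint $\xi$, and note that $\xi\ne0$.

By Lemma 3(ii) and linearity, an admissible input on $[T_0-1,T_0]$ reaches any point within $\kappa r(1)/\sigma'$ of $\xi$. Put $r_0=\min\{r(1),\kappa r(1)/\sigma'\}>0$. By concatenation and periodicity, no motion that starts within $r_0$ of $\xi$ and satisfies

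$$|w_j(t)|\le\frac{I(\rho_j(t))}{\sigma'}\Big(r_0^2+\int_0^t|Sz|^2ds\Big)^{1/2}\tag{17}$$

ever reaches rest.

**Step 2: two mean trajectories.** Let $\bar x^0$ and $\bar x^1$ be the mean trajectories from $0$ and $\delta\xi$, where $0<\delta\le1/2$. Suppose both stay in the closed ball of radius $\varepsilon$ on $[0,n+1]$, for an integer $n\ge1$. The constants in Steps 2 and 3 do not depend on $\varepsilon$, $\delta$, or $n$.

Write $\mu(t)=\mu(t,S\bar x^0)$, and set

$$\Delta=\frac{\bar x^1-\bar x^0}\delta,\qquad w(t)=\frac{\mu(t,S\bar x^1)-\mu(t)}\delta,\qquad R(t)^2=r_0^2+\int_0^t|S\Delta|^2ds.$$

Lemma 1 gives

$$|w_j|\le R/\sigma,\qquad|w_j|\le I(\mu_j)R/\sigma+\delta R^2/\sigma^2.\tag{18}$$

The first bound implies $|\dot\Delta|\le c(|\Delta|+R)$. It follows that $|\Delta|\le cR$, by Gronwall's inequality for $t\le1$ and by Lemma 3(i) for $t\ge1$. Therefore

$$|\Delta|+|\dot\Delta|+\dot R\le cR.\tag{19}$$

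Apply Lemma 3(i) with $\eta=\kappa/(4\sigma')$, and choose $g>0$ with $K\sqrt g\le\eta$. For every integer $k\ge1$, this gives

$$R(k)^2\le(1+g)R(k-1)^2\quad\Longrightarrow\quad\sigma'|\Delta(k)|\le\tfrac12\kappa R(k).\tag{20}$$

We claim that, if $\varepsilon$ is small enough,

$$R(k)^2>(1+g)R(k-1)^2\qquad\text{for }k=1,\dots,n.\tag{21}$$

Whenever (21) holds at $k$, we have $gR(k-1)^2\le\|S\Delta\|^2_{[k-1,k]}\le c\varepsilon^2/\delta^2$, so

$$\delta R(k-1)\le c\varepsilon.\tag{22}$$

Also $\delta R(0)\le c\varepsilon$, because $\delta|\xi|\le\varepsilon$.

Suppose (21) first fails at $k\le n$. The last two bounds and (19) give the first estimate below. The geometric growth of $R$ up to time $k-1$ gives the second:

$$\delta R(t)\le c\varepsilon,\qquad\int_0^tR^2\,ds\le cR(t)^2\qquad(0\le t\le k+1).\tag{23}$$

**Step 3: converting the difference into a motion.** The mean input $\mu$ need not be close to a load split at any instant, so we average in time. Let $\ell=\sqrt\varepsilon\le1$. For $t\le k$, a tilde denotes the average over $[t,t+\ell]$.

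The averaged acceleration along $\bar x^0$ is $O(\varepsilon/\ell)=O(\ell)$. Hence

$$e(t):=f(t,0,0)+B(t,0,0)\tilde\mu(t)=O(\ell).$$

Let $B^+$ be the pseudoinverse of $B(t,0,0)$, which is a bounded right inverse. Define

$$\rho=(1-c_1\ell)\tilde\mu+c_1\ell\rho^\sharp,\qquad\rho^\sharp=\rho^\circ-\frac{1-c_1\ell}{c_1\ell}B^+e.$$

Then $F(t,0,0,\rho)=0$. Take $s_0>0$ with $\rho^\circ\in[2s_0,1-2s_0]^m$. For a large constant $c_1$ and all $\ell<1/c_1$, we have $\rho^\sharp\in[s_0,1-s_0]^m$. So $\rho$ is a load split, and the concavity and symmetry of $I$ give

$$I(\rho_j)\ge(1-c_1\ell)I(\tilde\mu_j),\qquad I(\rho_j)\ge I(c_1s_0\ell).\tag{24}$$

Subtracting the equations of the two mean trajectories gives $\dot\Delta=A_\mu\Delta+Gw+O(\varepsilon)R$. We average this equation, using (19), the affine dependence of $A_\mu$ on $\mu$, and $|\rho-\tilde\mu|\le c\ell$. The result is

$$\dot{\tilde\Delta}=A_\rho\tilde\Delta+G\tilde w+O(\ell)R.$$

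The first $d$ rows state only that velocity is the derivative of position, and carry no error. So the error lies in the range of $G$. Thus $(\tilde\Delta,\rho,w')$ is an exact motion for some $w'=\tilde w+O(\ell)R$.

By (18), (19), (23), and Jensen's inequality,

$$|w'_j|\le\big(I(\tilde\mu_j)/\sigma+c\ell\big)R.$$

Since $I$ has infinite slope at zero, $\ell/I(c_1s_0\ell)\to0$ as $\varepsilon\to0$. So (24) yields

$$|w'_j|\le(1+o(1))\,I(\rho_j)R/\sigma,$$

where $o(1)$ tends to zero with $\varepsilon$, uniformly in $t$, $k$, $\delta$, $N$, and the strategy.

Next, $|\tilde\Delta-\Delta|\le c\ell R$ by (19). Together with (23), this gives

$$\hat R(t)^2:=r_0^2+\int_0^t|S\tilde\Delta|^2ds\ge R(t)^2-c\ell\int_0^tR^2ds\ge(1-c\ell)R(t)^2.$$

Because $\sigma'<\sigma$, we can fix $\varepsilon$ so small that:

- the motion $(\tilde\Delta,\rho,w')$ satisfies (17) on $[0,k]$;
- it starts within $r_0$ of $\xi$;
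- by (20), it ends with $\sigma'|\tilde\Delta(k)|\le\kappa\hat R(k)$.

Lemma 3(ii) then continues it to rest within the constraint (17). This contradicts Step 1 and proves (21).

**Step 4: the finite team.** By (21) and (22), $\delta r_0(1+g)^{(n-1)/2}\le c\varepsilon$. So one of the two mean trajectories leaves the $\varepsilon$-ball by time $c_2\log(1/\delta)$.

Take $\chi=1/(2\Lambda c_2)$ and $\delta=N^{-\chi}$, so that this time is $(\log N)/(2\Lambda)$. On this interval, Lemma 2 and Markov's inequality give

$$\mathbb P\big(\sup|x-\bar x|>\varepsilon/2\big)\le\frac4{\varepsilon^2\sqrt N}.$$

The theorem follows with $\varepsilon_0=\varepsilon/2$. The finitely many $N$ with $\delta>1/2$ are covered by enlarging $c$. ∎

### B. The Size of a Quorum

Theorems 1 and 2 also say how much pooling restores tracking. Divide each site into disjoint groups of $k$ robots, where $k$ is fixed and divides $N$. Let each group share its sensors and seeds.

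**Corollary 1.** *Assume (A1)–(A3). If $k>(\sigma/\sigma_*)^2$, the grouped team achieves the guarantee of Theorem 1. If $k<(\sigma/\sigma_*)^2$, the conclusion of Theorem 2 holds for all its strategies. The constants may depend on $k$.*

*Proof.* A group's averaged measurement has the form (2), with noise level $\sigma/\sqrt k$. The deviations from this average are pure noise, independent of the averaged noise, and can be included in a seed. The group's average input lies in $[0,1]$. So every grouped strategy is a strategy for $N/k$ robots per site at level $\sigma/\sqrt k$. Conversely, a group can implement the strategy of any one such robot. Apply Theorems 1 and 2. ∎

## VIII. Values of the Threshold

### A. When the Threshold Is Finite

We call the reference *exponentially unstable* if the transition matrix of $\dot z=A_{\rho^\circ}z$ over one period has an eigenvalue of modulus greater than one.

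**Theorem 3.** *Under (A1) and (A2), $\sigma_*>0$. If the reference is not exponentially unstable, then $\sigma_*=\infty$. If it is exponentially unstable and $A_\rho$ is the same for all load splits, as happens when $m=d$, then $\sigma_*<\infty$.*

*Proof.* Let a nonzero state drift with split $\rho^\circ$ and $w=0$. Lemma 3(i) gives $|z(1)|\le Kr(1)$. So Lemma 3(ii) brings it to rest whenever $\sigma\le\kappa/K$.

Without exponential instability, $r$ grows at most polynomially along this drift. Then $r(k)/r(k-1)\to1$ along a subsequence, and Lemma 3(i) gives $|z(k)|/r(k)\to0$ along it. Lemma 3(ii) now applies at every level $\sigma$.

In the unstable case, choose $\beta>0$ below the largest real part of a Floquet exponent, and different from all these real parts. There is a nonzero free solution $z$ on $t\le0$ for which $e^{-\beta t}z$ decays exponentially as $t\to-\infty$. Suppose $z(0)$ can be steered to rest at level $\sigma$. Continue $z$ by that motion, and then by zero.

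Put $\hat z=e^{-\beta t}z$ and $\hat w=e^{-\beta t}w$, and take norms over $\mathbb R$. By Fubini's theorem,

$$\int_0^\infty e^{-2\beta t}r(t)^2\,dt\le\frac{\|S\hat z\|^2}{2\beta}.\tag{25}$$

Hence $\|\hat w\|\le\sqrt m\,\|S\hat z\|/(\sigma\sqrt{2\beta})$. The system with matrix $A_{\rho^\circ}-\beta\,\mathrm{Id}$ has an exponential dichotomy, so its Green's function decays exponentially [22]. This gives $\|S\hat z\|\le K'\|\hat w\|$, with $K'$ independent of $\sigma$. Since $S\hat z\not\equiv0$, we conclude that $\sigma\le K'\sqrt{m/(2\beta)}$. ∎

### B. Decoupled Modes

Suppose that $m=d$, that the unique load split $\rho$ is constant, that $Sx=p$, and that the linearization is

$$\ddot p_j=a_j^2p_j+b_jw_j,\qquad a_1\ge\dots\ge a_d\ge0,\quad a_1>0,\quad b_j>0.\tag{26}$$

An example with $d=6$ is a top-heavy payload in hover, with its principal axes along the world axes. Its weight is carried by vertical forces applied below the center of mass. The other channels are horizontal forces through the center of mass and pure torques, all along these axes. For roll and pitch, $a_j^2$ is the weight times the depth of the support, divided by the moment of inertia. The other four rates are zero.

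**Theorem 4.** *In the setting of (26), with a zero denominator read as giving $+\infty$,*

$$\sigma_*^2=\min_{0<\beta<a_1}\ \frac1{2\beta}\sum_{j=1}^d\left(\frac{b_jI(\rho_j)}{\beta^2-a_j^2}\right)^2.\tag{27}$$

*Proof.* **Upper bound.** Fix $\beta\in(0,a_1)$ different from every $a_j$. Repeat the last argument of Theorem 3, starting from the free solution with $p_1=e^{a_1t}$ and all other coordinates zero. For real $\omega$,

$$|(\beta+\mathrm i\omega)^2-a_j^2|\ge|\beta^2-a_j^2|.$$

So Plancherel's theorem, (6), and (25) give

$$\|\hat p_j\|^2\le\frac{b_j^2\|\hat w_j\|^2}{(\beta^2-a_j^2)^2}\le\left(\frac{b_jI(\rho_j)}{\beta^2-a_j^2}\right)^2\frac{\|\hat p\|^2}{2\beta\sigma^2}.$$

Summing over $j$ and dividing by $\|\hat p\|^2$ proves that $\sigma_*^2$ is at most the right side of (27).

**Lower bound.** Let $\sigma^2$ be smaller than the right side of (27), and put $k_j=b_jI(\rho_j)/\sigma$. For $t>0$, the variables $P=p/r$ and $V=\dot p/r$ satisfy

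$$\dot P=V-\tfrac12|P|^2P,\qquad\dot V_j=a_j^2P_j+U_j-\tfrac12|P|^2V_j,\qquad|U_j|\le k_j.\tag{28}$$

Conversely, any solution of (28) continues an admissible motion, through $\dot r=|P|^2r/2$. It therefore suffices to steer (28) to the origin.

Writing $\beta=|P|^2/2$, define

$$\mathcal E=\{P:\ |\beta^2-a_j^2|\,|P_j|<k_j\text{ for all }j\}.$$

For $P\in\mathcal E$, the point $(P,\beta P)$ is an equilibrium with the interior input $U_j=(\beta^2-a_j^2)P_j$. The linearization there is controllable, because $U$ drives $V$ and $V$ drives $P$ through identity matrices. So any two states near this equilibrium can be steered to each other [23]. By compactness, we can steer between the equilibria at the two ends of any path in $\mathcal E$.

Starting from any nonzero state, use a small admissible input to make $\dot p_1+a_1p_1\ne0$, and then set $w=0$. The fastest modes dominate, so $(P,V)\to(P_\infty,a_1P_\infty)$. Here $|P_\infty|^2=2a_1$, and $P_\infty$ is supported on the modes with $a_j=a_1$. Thus $P_\infty\in\mathcal E$, and its equilibrium can be reached in finite time. After changing signs of coordinates, we may assume that $P_\infty$ has nonnegative entries.

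It remains to join $P_\infty$ to $0$ within $\mathcal E$. For $0\le\beta\le a_1$, put

$$Q_j(\beta)=\min\Big\{2\sqrt{a_1},\ \frac{k_j}{|\beta^2-a_j^2|}\Big\},\qquad P(\beta)=\sqrt{2\beta}\,\frac{Q(\beta)}{|Q(\beta)|}.$$

The entries of $Q$ are positive and continuous. Moreover $|Q(\beta)|^2>2\beta$. This is immediate if $\beta=0$ or if some entry equals $2\sqrt{a_1}$, and otherwise it is our hypothesis on $\sigma$. Hence $P_j(\beta)<Q_j(\beta)$, and $P(\beta)$ is a path in $\mathcal E$ from $0$ to $P(a_1)$.

From $P(a_1)$, shrink the coordinates with $a_j<a_1$ to zero, rescaling the others to preserve the norm. Then move to $P_\infty$ along the nonnegative part of the sphere in the remaining coordinates. Both moves stay in $\mathcal E$. ∎

For $d=1$, the minimum is attained at $\beta=a/\sqrt5$, which gives (1). Since $I(\rho)\to0$ as $\rho\to1$, a team without communication must keep part of its strength in reserve to balance such a payload accurately. Adding robots does not reduce this fraction.

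Formula (27) also makes the quorum-sensing analogy of [1] quantitative. Add one neutral mode, $a_2=0$, to a tipping mode. Then

$$\sigma_*\ge\frac{b_2I(\rho_2)}{\sqrt{2a_1^5}},$$

however small the tipping authority $b_1>0$ may be. The robots push the payload along the neutral direction according to their weak evidence about the tilt. The payload sums these pushes into a larger signal, which every robot can then read.

## IX. Concluding Remarks

We have determined, except at $\sigma=\sigma_*$, when a fully actuated payload can stand in for a sensor-averaging network near a periodic, strictly feasible reference. Under box limits and white Gaussian noise, a question about all decentralized strategies reduces to the deterministic constraint (6). Small, linearly parameterized uncertainty in the payload does not change the threshold.

Our positive result is local, whereas [1] allows arbitrary parameter errors. Some restriction is unavoidable with bounded forces, but we have not estimated the largest region of attraction. The voting law also uses a common clock and actuators that can switch arbitrarily fast, and we have not tested it in simulation or on hardware. Actuator bandwidth, aperiodic references, and underactuated payloads are natural next steps.

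## Appendix: Proofs of Auxiliary Properties

**Proof of Lemma 2.** Let $\mathbb P$ be the closed-loop law of the seeds and the sensor paths up to time $t$. Let $\mathbb Q$ be their law when the drift $Sx$ in (2) is replaced by $S\bar x$. By Girsanov's theorem,

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=\frac{JN}{2\sigma^2}\,\mathbb E\int_0^t|S(x-\bar x)|^2ds.$$

Put $e(t)=\bar u(t)-\mu(t,S\bar x)$. Under $\mathbb Q$ the robots are independent, so each $e_j(t)$ satisfies (3). The entropy inequality $\mathbb E_{\mathbb P}X\le\log\mathbb E_{\mathbb Q}e^X+\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)$ gives

$$N\,\mathbb E\,e_j(t)^2\le\log3+\mathrm{KL}(\mathbb P\,\|\,\mathbb Q).$$

With $a(t)=\mathbb E\sup_{s\le t}|x-\bar x|^2$, we obtain $\mathbb E|e(t)|^2\le c/N+c\int_0^ta$. Also $|\dot x-\dot{\bar x}|\le c(|x-\bar x|+|e|)$, so $a(t)\le c\int_0^t(a+\mathbb E|e|^2)$.

Therefore $\Psi(t)=a(t)+\int_0^ta+1/N$ satisfies $\Psi(t)\le1/N+\Lambda\int_0^t\Psi$ for a constant $\Lambda$. Gronwall's inequality completes the proof. ∎

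**Proof of Lemma 3.** (i) On a unit interval, $W^{2,\infty}$ embeds compactly in $C^1$. By Ehrling's lemma, for each $\eta'>0$ there is $K'$ with

$$\max|z|\le K'\|p\|+\eta'\operatorname{ess\,sup}|\ddot p|.$$

Choose $\eta'$ with $2c_0\eta'\le\min\{1,\eta\}$. Substitute the bound on $\ddot p$, absorb the term in $\max|z|$, and use $|p|\le c|Sz|$.

(ii) Let $p$ be the cubic polynomial with boundary values $z_0$ and $z_1$. It and its first two derivatives are $O(|z_0|+|z_1|)$. Since $B(t,0,0)$ has a bounded right inverse, an input of the same order realizes it. Finally, $I(\rho_j^\circ(t))$ is bounded below by a positive constant. ∎

**Verification of (A3) for a rigid body.** Let $\theta$ collect the deviations of the ten inertial parameters and of the points $\mathbf r_j$. Suppose that three of the $\boldsymbol\tau_j^1$ are independent pure forces and three are independent pure torques.

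Evaluate (4) along the reference with $\bar u=\rho$. The difference between its two sides is linear in $\theta$, with bounded $T$-periodic coefficients. The six columns $\mathbf M(\mathbf q_d,\mathbf r_j)\boldsymbol\tau_j^1$ form a block triangular matrix with constant invertible diagonal blocks. As with the grasp matrix in [1], its inverse is affine in the $\mathbf r_j$.

The correction on these six channels that restores (4) is therefore a polynomial in $\theta$ with no constant term and with bounded $T$-periodic coefficients. Take the columns of $Y$ to be a basis for the span of these coefficients in $L^2[0,T]$. Since $G(t)$ is injective on the six channels, the columns of $GY$ are independent. ∎
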